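# Full Transformer Hessians from Two Scalar Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrov, Kiselev, Meshkov and Grabovoy derived the exact Hessian of a post-norm Transformer block by a long calculation with vectorized matrices, taking the attention derivatives from earlier work. We give a short, self-contained proof of their theorem. As a function of the weights, each output token is a three-layer perceptron whose activations are gradients of two scalar functions: a log-sum-exp and a standard deviation. Each function is differentiated in a few lines, and one pass through the perceptron then gives all 25 Hessian blocks. The same formulas yield their spectral bound with new explicit constants, valid for every attention pattern.

## 1 Introduction

A Transformer block [1] combines self-attention, residual connections, Layer Normalization and a feed-forward network (FFN). The Hessian with respect to its weights records how these parts jointly curve the training objective.

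Petrov et al. [2, Theorem 7] found this Hessian in closed form. Their proof differentiates the whole sequence at once, as a vectorized matrix. LayerNorm then requires derivative rules for matrix inverses, diagonal embeddings, Hadamard powers and Kronecker products. The attention derivatives are imported from [3, 4], and seven types of weight pairs are differentiated separately.

Most of this work can be avoided. The input is constant when we differentiate in the weights, so the interaction between tokens can be absorbed into one fixed function on $\mathbb R^d$. Each token then passes through a chain of vectors, and we assemble matrices only after all differentiation is finished.

The contributions are the following.

1. **A short proof of the Hessian theorem.** Theorem 4 gives the Jacobians and Hessian of [2, Theorems 6 and 7], under the same hypotheses and in the same matrix layout. Every ingredient is computed here, including the attention derivatives. No Kronecker product is differentiated and no commutation matrix appears.

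2. **Spectral bounds.** Theorem 5 proves the inequality of [2, Theorem 8] and bounds each architectural factor explicitly.

3. **Corrected auxiliary formulas.** Some expressions and constants in the appendices of [2] are incorrect as printed. Section 5 identifies those that affect these theorems.

## 2 Related Work

**Second-order chain rules.** Propagating derivatives through layers is classical. Bishop [5] computed exact perceptron Hessians, and Pearlmutter [6] introduced the directional method we use. Modular and graph-based treatments appear in [7, 8].

**Potentials for attention and normalization.** Attention as the gradient of a log-sum-exp is due to Ramsauer et al. [9]; see also Shim [10]. The LayerNorm potential is stated by Hoover et al. [11], who refer to earlier work of Krotov, Hopfield, Tang and Kopp. Compact second derivatives of the closely related RMSNorm are given by Chen et al. [12] and Khemais [13].

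**Analytical Transformer Hessians.** Noci et al. [3] computed the attention Jacobians. Ormaniec et al. [4] computed the attention Hessian and then expressed it through central moments. The closest work is [2], which contains the only earlier derivation for the full block that we know. Theorems 1 and 2 below are thus known facts, which we reprove. Our contribution is the reduction of the full theorem to these two facts.

## 3 Preliminaries and General Notation

**Directional derivatives.** The weights are $W_i$ for $i\in\{Q,K,V,1,2\}$, and $W_i$ has $n_i$ entries. A *direction* is a tuple $E=(E_Q,E_K,E_V,E_1,E_2)$ of matrices of the same shapes. We write $f_E$ and $f_{EF}$ for first and second directional derivatives. In formulas, braces denote symmetrization:
$$\{\omega(E,F)\}=\omega(E,F)+\omega(F,E).$$
The chain and product rules read
$$
(h\circ f)_{EF}=h'f_{EF}+h''[f_E,f_F],\qquad (Pf)_{EF}=Pf_{EF}+\{P_Ef_F\}+P_{EF}f. \tag{1}
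$$

**Matrix layout.** As in [2], matrices are flattened row by row. The matrix $\partial^2f/\partial W_i\partial W_j$ is the vertical stack of the $n_i\times n_j$ Hessian blocks of the coordinates of $f$. We call these blocks its *slices*.

A stack $M$ with slices $M_\alpha$ determines, and is determined by, the bilinear map $M[p,q]=(p^\top M_\alpha q)_\alpha$. For $\partial^2f/\partial W_i\partial W_j$ this map is $f_{EF}$, with $E$ supported on $W_i$ and $F$ on $W_j$. We have
$$
\big((A\otimes I)M\big)[p,q]=A\,M[p,q],\qquad \big((I\otimes B^\top)MB'\big)[p,q]=M[Bp,B'q], \tag{2}
$$
because the two stacks have slices $\sum_\beta A_{\alpha\beta}M_\beta$ and $B^\top M_\alpha B'$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

## 4 Transformer-block Decomposition

Fix $X\in\mathbb R^{L\times d}$, where $d$ is the $d_V$ of [2]. Its rows, written as columns, are $x_1,\dots,x_L$. The block is
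$$
\begin{aligned}
Y&=\mathrm{LN}\Big(X+\mathrm{softmax}\big(XW_QW_K^\top X^\top/\sqrt{d_K}\big)XW_V\Big),\\
S&=Y+\mathrm{ReLU}(YW_1)W_2,\qquad Z=\mathrm{LN}(S).
\end{aligned} \tag{3}
$$
Here $W_Q,W_K\in\mathbb R^{d\times d_K}$, $W_V\in\mathbb R^{d\times d}$ and $W_1,W_2^\top\in\mathbb R^{d\times d_{ff}}$. Softmax and LN act on rows, with
$$
\mathrm{LN}(v)=\frac{Cv}{\sigma(v)},\qquad C=I-\frac1d\mathbf 1\mathbf 1^\top,\qquad \sigma(v)=\frac{|Cv|}{\sqrt d}.
$$
Like [2], we omit the constant gain and bias of LayerNorm and make one assumption.

**Assumption 1.** Every row entering either LayerNorm has $\sigma>0$.

### 4.1 Self-Attention

For $\theta\in\mathbb R^d$ define
$$
\psi(\theta)=\log\sum_{t=1}^Le^{\theta\cdot x_t},\qquad a_t=e^{\theta\cdot x_t-\psi(\theta)},\qquad m=\sum_ta_tx_t,\qquad \bar x_t=x_t-m.
$$
The function $\psi$ does not involve the weights. For a token $x$ put $\tilde x=x/\sqrt{d_K}$. Its attention probabilities are the $a_t$ at $\theta=W_KW_Q^\top\tilde x$, and its attention output is $W_V^\top m$.

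**Theorem 1 (Attention potential).** *We have $m=\nabla\psi$. The first two derivatives of $m$ in $\theta$ are*
$$
\Sigma=\sum_ta_t\,\bar x_t\bar x_t^\top,\qquad T[p,q]=\sum_ta_t(\bar x_t\cdot p)(\bar x_t\cdot q)\,\bar x_t.
$$

The proof is in Appendix A.1.

### 4.2 LayerNorm

The second potential is $r(v)=d\cdot\sigma(v)$.

**Theorem 2 (LayerNorm potential).** *Where $\sigma>0$ we have $\mathrm{LN}=\nabla r$. With $\nu=\mathrm{LN}(v)$, the first two derivatives of $\mathrm{LN}$ at $v$ are*
$$
J(v)=\frac1\sigma\Big(C-\frac{\nu\nu^\top}d\Big),\qquad 
H(v)[p,q]=-\frac{(\nu\cdot q)Jp+(\nu\cdot p)Jq+(p^\top Jq)\,\nu}{d\,\sigma}. \tag{4}
$$

The proof is in Appendix A.2.

### 4.3 Feed-Forward Network

Call the weights *regular* if Assumption 1 holds and no entry of $YW_1$ is zero. Let $y$ and $s$ be corresponding rows of $Y$ and $S$.

**Lemma 3 (Constant gates).** *Almost all weights satisfying Assumption 1 are regular. Near regular weights, the gate matrix $D=\operatorname{diag}(\mathbf 1_{W_1^\top y>0})$ is constant, and*
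$$s=Ry,\qquad R=I+W_2^\top DW_1^\top.$$

*Proof.* The vector $y$ has length $\sqrt d$ and does not depend on $W_1$. With the other weights fixed, the excluded $W_1$ therefore lie in finitely many hyperplanes. Fubini's theorem gives the first claim. Nonzero entries of $W_1^\top y$ keep their signs locally, and $\mathrm{ReLU}(W_1^\top y)=DW_1^\top y$. ∎

### 4.4 Full Transformer Block

Near regular weights, the row $z$ of $Z$ belonging to a token $x$ is now given by
$$
\theta=W_KW_Q^\top\tilde x,\quad m=\nabla\psi(\theta);\qquad u=x+W_V^\top m,\quad y=\nabla r(u);\qquad s=Ry,\quad z=\nabla r(s). \tag{5}
$$
This is the three-layer perceptron. Stacking over tokens gives the matrices of [2]. For $k,\ell\in\{Q,K,V\}$:

- $G_k$ and $\Phi_{k\ell}$ are the first and second weight derivatives of the stacked $u$, or equivalently of self-attention.
- $B_i$ and $\xi_{ij}=\partial B_i/\partial W_j$ are those of $S$.
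- $J_Y,\ H_Y,\ J_{SY},\ J_Z,\ H_Z$ act token by token as $J(u),\ H(u),\ R,\ J(s),\ H(s)$.

**Theorem 4 (Transformer Block Hessian).** *Near regular weights, $Z$ is smooth. For each token the first derivatives are*
$$
\begin{gathered}
\theta_E=(E_KW_Q^\top+W_KE_Q^\top)\tilde x,\qquad u_E=E_V^\top m+W_V^\top\Sigma\theta_E,\qquad y_E=J(u)u_E,\\
R_E=E_2^\top DW_1^\top+W_2^\top DE_1^\top,\qquad s_E=Ry_E+R_Ey,\qquad z_E=J(s)s_E,
\end{gathered} \tag{6}
$$
*and the second derivatives are*
$$
u_{EF}=W_V^\top T[\theta_E,\theta_F]+\{W_V^\top\Sigma E_KF_Q^\top\tilde x\}+\{E_V^\top\Sigma\theta_F\}, \tag{7}
$$
$$
s_{EF}=\{E_2^\top DF_1^\top y\}+\{R_Ey_F\}+R\big(J(u)u_{EF}+H(u)[u_E,u_F]\big), \tag{8}
$$
$$
z_{EF}=J(s)s_{EF}+H(s)[s_E,s_F]. \tag{9}
$$
*In matrix form, $\partial Z/\partial W_i=J_ZB_i$, $B_k=J_{SY}J_YG_k$, and*
$$
H_{\rm tr}^{(i,j)}:=\frac{\partial^2Z}{\partial W_i\partial W_j}=(J_Z\otimes I_{n_i})\,\xi_{ij}+(I_{Ld}\otimes B_i^\top)H_ZB_j. \tag{10}
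$$
*The three terms of (8) give the three kinds of interaction.*

1. ***FFN curvature.** We have $\xi_{11}=\xi_{22}=0$, while $\xi_{12}$ acts on each token as $F_2^\top DE_1^\top y$. It is nonzero exactly when some gate is open.*

2. ***Attention–FFN interaction.** The blocks $\xi_{1k}$ and $\xi_{2k}$ act through the gates, as $W_2^\top DE_1^\top y_F$ and $E_2^\top DW_1^\top y_F$.*

3. ***Attention curvature.** With $\Phi_{k\ell}$ given by (7),*
$$
\xi_{k\ell}=(J_{SY}\otimes I_{n_k})\Big[(J_Y\otimes I_{n_k})\Phi_{k\ell}+(I_{Ld}\otimes G_k^\top)H_YG_\ell\Big]. \tag{11}
$$

*The slices of $\xi_{ji}$ are the transposes of those of $\xi_{ij}$. Finally, let $\mathcal L$ be any twice-differentiable loss, with gradient row $\mathcal L'$ and Hessian $\mathcal L''$ at $Z$. Then $\mathcal J=\mathcal L(Z)$ satisfies*
$$
\frac{\partial^2\mathcal J}{\partial W_i\partial W_j}=(J_ZB_i)^\top\mathcal L''(J_ZB_j)+(\mathcal L'\otimes I_{n_i})H_{\rm tr}^{(i,j)}. \tag{12}
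$$

The proof is in Appendix A.3. Taking matrix units for $E$ and $F$ gives every entry, and Appendix B lists the resulting matrices.

We turn to norms. Put $w_i=\|W_i\|$ and $\rho=\max_t|x_t|\le\|X\|$. Let $\sigma_u$ and $\sigma_s$ be the minima of $\sigma(u)$ and $\sigma(s)$ over the tokens. For $k,\ell\in\{Q,K\}$ define
$$
\begin{gathered}
\tau_Q=\frac{\rho w_K}{\sqrt{d_K}},\qquad \tau_K=\frac{\rho w_Q}{\sqrt{d_K}},\qquad g_k=\rho^2w_V\tau_k,\qquad g_V=\rho,\\
\phi_{k\ell}=\rho^3w_V\Big(2\tau_k\tau_\ell+\frac{\mathbf 1_{k\ne\ell}}{\sqrt{d_K}}\Big),\qquad \phi_{kV}=\phi_{Vk}=\rho^2\tau_k,\qquad \phi_{VV}=0.
\end{gathered}
$$
For $k,\ell\in\{Q,K,V\}$ define, with $c_{ji}=c_{ij}$,
$$
\begin{gathered}
b_1=\sqrt d\,w_2,\qquad b_2=\sqrt d\,w_1,\qquad b_k=\frac{(1+w_1w_2)g_k}{\sigma_u},\qquad c_{11}=c_{22}=0,\qquad c_{12}=\sqrt d,\\
c_{1k}=\frac{w_2g_k}{\sigma_u},\qquad c_{2k}=\frac{w_1g_k}{\sigma_u},\qquad c_{k\ell}=(1+w_1w_2)\Big(\frac{\phi_{k\ell}}{\sigma_u}+\frac{g_kg_\ell}{\sigma_u^2}\Big).
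\end{gathered}
$$

**Theorem 5 (Spectral Bounds).** *At regular weights,*
$$
\|\nabla^2\mathcal J\|\le5\max_{i,j}\Big(\|\mathcal L''\|\|J_ZB_i\|\|J_ZB_j\|+\|\mathcal L'\|\big(\|J_Z\|\|\xi_{ij}\|+\|B_i\|\|H_Z\|\|B_j\|\big)\Big), \tag{13}
$$
*where*
$$
\|J_Z\|\le\sigma_s^{-1},\qquad \|H_Z\|\le\sigma_s^{-2},\qquad \|B_i\|\le\sqrt L\,b_i,\qquad \|\xi_{ij}\|\le\sqrt{Ld}\,c_{ij}.
$$

The proof is in Appendix A.4. Replacing $\rho$ by $\|X\|$ gives bounds of the kind stated in [2]: polynomials in the input norm, the weight norms and the inverse standard deviations.

## 5 Comparison with the Published Formulas

Equations (10)–(13) agree with [2], where the left side of (13) is written $\|H_{\rm tr}\|_2$. Our explicit ingredients differ from its appendices in three places. The comparison is analytic; we report no numerical experiments.

**Attention second derivatives.** The blocks $\Phi_{k\ell}$ in [2, Appendix D] carry a factor $2/(Ld)$. In [4] this factor comes from the gradient of the mean squared error. It does not belong to the attention map and is absent from (7).

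**FFN blocks.** In [2, Appendix C.5] the labels $\xi_{12}$ and $\xi_{21}$ are interchanged, and $I_{n_k}$ in $\xi_{1k}$ should be $I_{n_1}$. The final expression for $\xi_{21}$ there vanishes at $W_2=0$, whereas (8) shows that the mixed derivative does not depend on $W_2$.

**Dependence on sequence length.** The constants in [2, Appendices C.1 and C.6] bound the softmax Jacobian by $1/L$, its norm at uniform attention. This leads to the estimate $\|G_Q\|\le w_Vw_K\|X\|^3/(L\sqrt{d_K})$, which fails in general.

To see this, take $L=d=d_K\ge3$, $X=W_K=W_V=I$ and $W_Q=\lambda e_1(e_1+e_2)^\top$. As $\lambda\to\infty$, the first token has $\Sigma\to\frac14(e_1-e_2)(e_1-e_2)^\top$. The direction $E_Q=e_1v^\top$ gives $u_E=\Sigma v/\sqrt{d_K}$ for that token. Hence
$$\liminf_{\lambda\to\infty}\|G_Q\|\ge\frac1{2\sqrt{d_K}}>\frac1{L\sqrt{d_K}}.$$
For this reason Theorem 5 uses different constants. We neither use nor reprove the isolated-attention estimate [2, Theorem 1], whose proof relies on the same $1/L$ bound.

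## 6 Discussion and Conclusion

The Hessian of a post-norm block follows from three derivatives of two scalar functions and one pass through (5). The separate weight-pair calculations of [2] become the three terms of (8).

The argument also covers the usual variants of LayerNorm. Adding $\varepsilon$ to the variance adds a constant to $r^2$, so (4) holds with $\sigma=(|Cv|^2/d+\varepsilon)^{1/2}$. A constant gain $\gamma$ and bias multiply $J$ and $H$ on the left by $\operatorname{diag}(\gamma)$. With these substitutions, (6)–(12) remain valid wherever the denominators are positive and $YW_1$ has no zero entry.

The reduction does use that $X$ is fixed. For several stacked blocks one would also have to differentiate $\psi$ in the tokens.

## Appendix A. Proofs of the Theorems

### A.1 Proof of Theorem 1

Differentiating the logarithm gives $\nabla\psi=m$, and so $\partial_qa_t=a_t\,(\bar x_t\cdot q)$. Differentiating the identity $\sum_ta_t\bar x_t=0$ then gives $\Sigma q-\partial_qm=0$.

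Now differentiate $\Sigma p=\sum_ta_t(\bar x_t\cdot p)\bar x_t$. Since $\partial_q\bar x_t=-\Sigma q$ does not depend on $t$, the two terms containing it vanish by the same identity. The remaining term is $T[p,q]$. ∎

### A.2 Proof of Theorem 2

Differentiate $r^2=d\,v^\top Cv$ three times. With $\nu=\nabla r$ and $J=\nabla^2r$, this gives
$$
r\nu=d\,Cv,\qquad rJ+\nu\nu^\top=d\,C,\qquad r\,\partial_qJ+(\nu\cdot q)J+(Jq)\nu^\top+\nu(Jq)^\top=0. \tag{14}
$$
Since $r=d\,\sigma$, the first equation says $\nu=\mathrm{LN}(v)$. The second, and the third applied to $p$, are (4). ∎

### A.3 Proof of Theorem 4

By Lemma 3, every map in (5) is smooth near regular weights. Theorems 1 and 2 give the derivatives of $\nabla\psi$ and $\nabla r$. Differentiating (5) once gives $m_E=\Sigma\theta_E$ and (6). Applying (1) to its six equations gives
$$
\begin{aligned}
\theta_{EF}&=\{E_KF_Q^\top\tilde x\},& m_{EF}&=\Sigma\theta_{EF}+T[\theta_E,\theta_F],\\
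u_{EF}&=W_V^\top m_{EF}+\{E_V^\top m_F\},& y_{EF}&=J(u)u_{EF}+H(u)[u_E,u_F],\\
s_{EF}&=Ry_{EF}+\{R_Ey_F\}+\{E_2^\top DF_1^\top y\},\quad& z_{EF}&=J(s)s_{EF}+H(s)[s_E,s_F].
\end{aligned}
$$
Substitution gives (7)–(9).

Let $E$ be supported on $W_i$ and $F$ on $W_j$, and stack over tokens. Then (6) gives the stated Jacobians, and (2) turns (9) into (10).

Locally, $u$ and $y$ depend only on the attention weights, and $R$ only on the FFN weights. So only the first, second or third term of (8) can survive when $(i,j)$ contains two, one or no FFN indices, respectively. This gives the formulas in items 1–3, using (2) for (11).

If all gates are closed, then $\xi_{12}=0$. If $D_{\alpha\alpha}=1$ for some token, then $E_1=ye_\alpha^\top$ and $F_2=e_\alpha y^\top$ give $F_2^\top DE_1^\top y=d\,y\ne0$.

The claim about $\xi_{ji}$ is the symmetry $s_{EF}=s_{FE}$. Finally, (12) is (1) with $h=\mathcal L$ and $f=Z$, rewritten by (2). ∎

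### A.4 Proof of Theorem 5

Take norms in (10) and (12), using $\|A\otimes I\|=\|I\otimes A\|=\|A\|$. A $5\times5$ block matrix has norm at most five times its largest block norm, which gives (13). For the remaining bounds, note that a stack $M$ satisfies $|Mq|=\|M[\cdot,q]\|_F$.

*LayerNorm.* We have $\nu\perp\mathbf 1$ and $|\nu|^2=d$. Hence $\Pi=\sigma J$ is an orthogonal projection of rank $d-2$ with $\Pi\nu=0$, and $\|J\|\le1/\sigma$. The last three matrices in the third equation of (14) are pairwise orthogonal in the Frobenius inner product. Therefore
$$
\|H(v)[\cdot,q]\|_F^2=\frac1{\sigma^4}\Big(\frac{d-2}d\cdot\frac{(\nu\cdot q)^2}d+\frac2d\,|\Pi q|^2\Big)\le\frac{|q|^2}{\sigma^4}.
$$
Summing squares over tokens gives the bounds on $J_Z$ and $H_Z$. We also obtain $|H(u)[p,q]|\le|p||q|/\sigma_u^2$.

*Attention.* By convexity, $|m|\le\rho$, so $|\bar x_t|\le2\rho$. A variance is at most the second moment, so $\|\Sigma\|\le\rho^2$. By Cauchy–Schwarz,
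$$|T[p,q]|\le2\rho\,(p^\top\Sigma p)^{1/2}(q^\top\Sigma q)^{1/2}\le2\rho^3|p||q|.$$

*Assembly.* Let $E$ and $F$ have Frobenius norm one and be supported on $W_i$ and $W_j$. By (6), $|\theta_E|\le\tau_i$ for $i=Q,K$, and $\theta_E=0$ otherwise. For attention indices, (6) and (7) then give $|u_E|\le g_i$ and $|u_{EF}|\le\phi_{ij}$.

Insert these bounds into (6) and (8), together with $|y|=\sqrt d$, $\|D\|\le1$ and $\|R\|\le1+w_1w_2$. For all $i,j$ we get $|s_E|\le b_i$ and $|s_{EF}|\le c_{ij}$.

The linear map $E_i\mapsto s_{EF}$ has rank at most $d$, so its Frobenius norm is at most $\sqrt d\,c_{ij}$. Summing squares over the $L$ tokens gives $\|B_i\|\le\sqrt L\,b_i$ and $\|\xi_{ij}\|\le\sqrt{Ld}\,c_{ij}$. ∎

## Appendix B. Explicit Matrix Forms

This appendix records the coefficients of (6)–(8); the proofs above do not depend on it. In the row-wise layout, the maps $P\mapsto APv$ and $P\mapsto AP^\top v$ have matrices $A\otimes v^\top$ and $v^\top\otimes A$.

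**Jacobians.** Fix a token, and let $\hat G_k$ be its $d$ rows of $G_k$. The Jacobians of $\theta$ are $\Theta_Q=\tilde x^\top\otimes W_K$ and $\Theta_K=I_d\otimes(\tilde x^\top W_Q)$. Thus
$$
\hat G_Q=W_V^\top\Sigma\Theta_Q,\qquad \hat G_K=W_V^\top\Sigma\Theta_K,\qquad \hat G_V=m^\top\otimes I_d.
$$
If $D_\sigma$ is the block-diagonal matrix of all the gates, then
$$
B_1=(I_L\otimes W_2^\top)D_\sigma(Y\otimes I_{d_{ff}}),\qquad B_2=\mathrm{ReLU}(YW_1)\otimes I_d.
$$

**Second derivatives.** Fix also a coordinate vector $e\in\mathbb R^d$, and put $N=\sum_ta_t(e^\top W_V^\top\bar x_t)\,\bar x_t\bar x_t^\top$. Multiplying (7) and (8) by $e^\top$ gives the slices for this token and coordinate.

| Block | Slice |
|---|---|
| $\Phi_{kk}$, $k=Q,K$ | $\Theta_k^\top N\Theta_k$ |
| $\Phi_{KQ}$ | $\Theta_K^\top N\Theta_Q+(\Sigma W_Ve\,\tilde x^\top)\otimes I_{d_K}$ |
| $\Phi_{Vk}$, $k=Q,K$ | $(\Sigma\Theta_k)\otimes e$ |
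| $\Phi_{VV},\ \xi_{11},\ \xi_{22}$ | $0$ |
| $\xi_{12}$ | $y\otimes D\otimes e^\top$ |
| $\xi_{1k}$, $k=Q,K,V$ | $(J(u)\hat G_k)\otimes(DW_2e)$ |
| $\xi_{2k}$, $k=Q,K,V$ | $(DW_1^\top J(u)\hat G_k)\otimes e$ |

Reversing a pair of indices transposes the slice. With (4), (10) and (11), this table specifies all 25 blocks.
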